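# A hierarchy of combinatorial problems that survives reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank of an integer program counts the rounds of cutting planes needed to reach its exact optimum, and it depends on the formulation. We consider all formulations of a class of problems that share their constraints and differ in their objective functions. Arbitrary auxiliary variables, integer or continuous, are allowed. For every $k\ge1$ and $\delta>0$ we construct classes of finite problems, with a ratio term in the objective, that have a mixed zero-one formulation with at most $M$ inequalities and split rank at most $k$. Every formulation of these classes with split rank below $k$ and polynomial encoding length needs $M^{2-\delta}$ inequalities. A variant allows $k$ up to a constant times $\log M$, and there saving $r$ rounds forces encoding length $M^{2^{r-1}}$. Thus any unbounded saving in rank has a superpolynomial price. We prove a similar theorem, with integer objectives and no restriction on encoding length, for pure integer formulations and $\{0,\frac12\}$-cuts.

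## 1. One formulation and all formulations

Two known results say that rounding is indispensable in combinatorial optimization.

**Theorem 1.1** (Chvátal [5]). *The formulation of the independent set problem by clique inequalities has unbounded rank.*

**Theorem 1.2** (Edmonds [11], Rothvoss [18]). *The weighted matching problem on $n$ vertices has a formulation of rank at most one with $O(n^2)$ inequalities. Every formulation of rank zero has $2^{\Omega(n)}$ inequalities, whatever auxiliary variables it uses.*

The first theorem reaches every level of the rank but concerns one formulation. The second concerns all formulations but separates only the two lowest levels. Chvátal [5, Section 7] proposed the rank as a way of classifying combinatorial problems, and he pointed out that two formulations of one problem may have very different ranks. His classification describes the problems themselves only if a change of formulation cannot cheaply replace a round of cuts.

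A change of formulation can do a great deal. Bodur, Dash and Günlük [1] showed that every mixed zero-one set has an extended formulation whose first split closure is integral; their construction does not keep the number of inequalities small. The classical lower bounds for all formulations count either inequalities at rank zero [12,18] or integer variables [4]. The classical lower bounds on rank, such as those of [6,7,10], concern a given formulation. We know of no earlier result that separates consecutive positive levels when arbitrary auxiliary integer variables are admitted.

We give such a separation at every level, for two operations. The first is the split closure of Cook, Kannan and Schrijver [7], which extends Chvátal's operation to programs with continuous variables. The second is Chvátal's operation with the divisor two, which produces Edmonds' matching inequalities. In both cases, saving one round can force the number of inequalities to be almost squared, and each further round saved can square it again.

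The gap we obtain between two fixed levels is polynomial; it becomes superpolynomial when the distance between the levels grows. We do not separate the levels of Chvátal's operation with unrestricted divisors.

## 2. Formulations and their ranks

A *class* consists of a finite set $X$ of solutions and a finite family of objective functions $f:X\to\mathbb Q$, each to be minimized. A *formulation* of the class consists of:

(i) inequalities $s_1(u)\ge0,\dots,s_m(u)\ge0$, where the $s_l$ are affine functions with integer coefficients, and a specification of the variables that must be integers;

(ii) for each $x\in X$, a point $u(x)$ that meets all the requirements in (i);

(iii) for each objective $f$, an affine function $\hat f$ with rational coefficients such that $\hat f(u(x))=f(x)$ for all $x\in X$.

This is the mixed integer version of a definition in [2]. It includes every rational mixed integer program whose feasible points project onto the solutions, when the objectives are linear. Points that meet the requirements in (i) are *feasible*, and $Q_0$ denotes the polyhedron defined by the inequalities alone.

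The *size* of the formulation is $m$, an equation being counted as two inequalities. Its *length* is the largest number of bits needed to write down (i) together with one $\hat f$. The formulation is *pure* if all its variables are integer variables.

A *$q$-term disjunction* is a family of at most $q$ polyhedra, described by inequalities in the integer variables only, that covers all points whose integer variables have integer values. An inequality is a *cut* for a polyhedron $Q$ if it holds on the intersection of $Q$ with each term. A *round* passes from $Q_{i-1}$ to $Q_i$ by adding finitely many cuts for $Q_{i-1}$, each from its own disjunction. We say that $j$ rounds *solve* the formulation if they can be chosen so that

$$\min\{\hat f(u):u\in Q_j\}=\min\{f(x):x\in X\}\qquad\text{for every objective } f.$$

A *split cut* comes from the two terms $\tau\le0$ and $\tau\ge1$, where $\tau$ is an affine function of the integer variables with integer coefficients. The *split rank* of a formulation is the least number of rounds of split cuts that solve it. The split closure of a rational polyhedron is a rational polyhedron [7], so allowing only finitely many cuts in a round loses nothing. Chvátal's cuts are split cuts. As in [5], the rank refers to the given objectives, rather than to all facets of a polytope.

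For pure formulations we also consider *$q$-division cuts*. Let $g$ be affine with integer coefficients, and let $0\le r<d\le q$ be integers. If $dg+r\ge0$ is a nonnegative integer combination of the inequalities present at the start of a round, then $g\ge0$ may be added. For $q=2$ these are the $\{0,\frac12\}$-cuts of [3], up to adding inequalities already present.

## 3. The main theorem

Throughout the paper $k,B,N$ are positive integers, and

$$(3.1)\qquad K=2^k,\qquad C=4BK,\qquad t=(k+2)^2C^2,\qquad N\ge t^{100B},$$

$$(3.2)\qquad M=N^{4B+2},\qquad \alpha=\frac{4B-1}{4B+2}.$$

The parameter $B$ serves only to bring $\alpha$ close to one.

**Theorem 3.1.** *There is an explicit class with the following properties.*

(i) *It has a mixed zero-one formulation of size at most $M$, length polynomial in $M$, and split rank at most $k$.*

(ii) *Let $q\ge2$ and $q^j<K$. If a formulation of length at most $2^{\sqrt N}$ is solved by $j$ rounds of cuts from $q$-term disjunctions, then its size is at least $M^{\alpha K/q^j}$.*

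**Corollary 3.2.** *For every $k\ge1$ and $\delta>0$ there is $c>0$ such that, for infinitely many $M$, some class has a formulation of size at most $M$ and split rank at most $k$, while all its formulations of split rank below $k$ and length at most $2^{M^c}$ have size at least $M^{2-\delta}$.*

**Proof.** Choose $B$ with $2\alpha>2-\delta$, and take $q=2$, $j=k-1$ and $c=1/(8B+4)$. ∎

**Corollary 3.3.** *Let $M$ be a sixth power and let $1\le k\le(\log_2M)/6000$. Some class has a formulation of length polynomial in $M$ and split rank at most $k$, while for $1\le r\le k$ all its formulations of split rank at most $k-r$ have length at least $M^{2^{r-1}}$.*

**Proof.** Take $B=1$, so that $M=N^6$ and $\alpha=\frac12$. Then $t\le2^{10k}$ and $N\ge2^{1000k}$, so (3.1) holds. A formulation of length at most $2^{\sqrt N}$ has size at least $M^{2^{r-1}}$ by Theorem 3.1. Any other formulation is long enough already, since $3\cdot2^k\log_2N\le\sqrt N$. ∎

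At the top of this range, halving the rank raises the length from polynomial to $2^{M^{\Omega(1)}}$.

The proof of Theorem 3.1 has three parts. Section 4 turns a solution in $j$ rounds into a cover of the optimal points by $q^j$ of the original inequalities. Section 5 shows that many different covers are needed for a suitable kind of class. Section 6 constructs a class of this kind that can be solved in $k$ rounds.

## 4. Denominators

Suppose that the objective value at a feasible point $z$ has a prime $p$ in its denominator, and that $p$ is unrelated to the data of the formulation. The integer variables cannot produce this denominator. A disjunction does not involve the continuous variables, so the denominator can be traced back through the cuts to the original inequalities.

The resulting lemma is related to Dey's logarithmic lower bound on the split rank of intersection cuts [10], which counts facets of a given lattice-free set. We write $\mathbb Z_{(p)}$ for the ring of rationals whose denominators are prime to $p$.

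**Lemma 4.1.** *Consider a formulation of length at most $L$ and an objective $f$ with minimum zero. Suppose that $\hat f\ge0$ on a polyhedron $Q_j$ obtained by $j$ rounds of cuts from $q$-term disjunctions. Let $Y$ be the set of feasible points at which $\hat f=0$. There is a positive integer $\Delta$ with*

$$\log_2\Delta\le3q^{2j}L^{2j+3}$$

*and the following property. If $p$ is a prime not dividing $\Delta$, and $z$ is a feasible point with $\hat f(z)\notin\mathbb Z_{(p)}$, then there is a set $I$ of at most $q^j$ indices such that*

(i) *$s_l(z)>0$ for all $l\in I$;*

(ii) *at each point of $Y$, some $s_l$ with $l\in I$ vanishes.*

**Proof.** For an affine function $g$, let $g^\circ$ be the vector of its coefficients at the continuous variables. Every feasible point lies in every $Q_i$. We build a tree whose inner nodes alternate between two kinds.

A *sum node* of level $i$ carries a function $g$, nonnegative on $Q_i$, and a nonempty set $Y'\subseteq Y$ on which $g$ vanishes. The root is the sum node $(\hat f,Y)$ of level $j$. By Farkas' lemma, $g$ is a nonnegative combination of the inequalities defining $Q_i$, plus a nonnegative constant. Evaluating on $Y'$ shows that the constant is zero and that each inequality used is tight on $Y'$. Hence

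$$(4.1)\qquad g^\circ=\sum_h c_hg_h^\circ,$$

where the $g_h\ge0$ are at most $L$ defining inequalities of $Q_i$, all tight on $Y'$. The children of the node are the pairs $(g_h,Y')$. They are *leaves* if $i=0$ and *cut nodes* otherwise.

At a cut node, $g_h\ge0$ is a cut for $Q_{i-1}$; an inequality inherited from $Q_{i-1}$ is a cut for the disjunction whose only term is the whole space. Partition $Y'$ into at most $q$ nonempty parts, each contained in one term. For a part $Y''$, Farkas' lemma gives $g_h=g'+g''$, where $g'$ is nonnegative on $Q_{i-1}$ and $g''$ is a nonnegative combination of the inequalities of that term. Both summands are nonnegative on $Y''$, so both vanish there. Moreover $g'^\circ=g_h^\circ$. We make $(g',Y'')$ a child of the cut node; it is a sum node of level $i-1$.

The tree has at most $b=q^jL^{j+1}$ leaves. Give each leaf an unknown real multiplier, and attach vectors to the nodes as follows.

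- A leaf carrying $s_l$ gets its multiplier times $s_l^\circ$.
- A sum node gets the sum of the vectors of its children.
- A cut node gets the vector of its first child.

Require that all children of a cut node get the same vector, and that the root gets $\hat f^\circ$. These are linear equations in the multipliers. They have a real solution: give each leaf the product of the coefficients $c_h$ of (4.1) along its path from the root.

The matrix of this system has integer entries of absolute value at most $2^L$. Let $\Delta$ be the absolute determinant of a maximal nonsingular square submatrix, multiplied by the common denominator of the coefficients of $\hat f$. Then

$$\log_2\Delta\le L+b(L+\log_2b)\le3b^2L.$$

By Cramer's rule there is a solution in $\Delta^{-1}\mathbb Z$. Fix such a solution and the corresponding vectors.

Now take $p$ and $z$ as in the statement, and let $z^\circ$ be the continuous part of $z$. Call a node *active* if the scalar product of its vector with $z^\circ$ is not in $\mathbb Z_{(p)}$. The root is active, because $\hat f(z)-\hat f^\circ\cdot z^\circ\in\mathbb Z_{(p)}$. An active sum node has an active child, and all children of an active cut node are active. At an active leaf we have $s_l^\circ\cdot z^\circ\notin\mathbb Z_{(p)}$, since the multiplier lies in $\mathbb Z_{(p)}$. The number $s_l(z)$ differs from this by an integer, so it is nonzero and therefore positive.

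Descend from the root, taking one active child at each sum node and all children at each cut node. We reach at most $q^j$ leaves, all active, and their sets partition $Y$. Their inequalities form the required set $I$. ∎

## 5. Tables and selectors

Let $\Pi$ be a set of $n$ *positions*, and let $\Sigma$ be a set of $\sigma$ *labels*, one of which is called zero. A *pattern* is a map $y:\Pi\to\Sigma$. Write $[N]=\{1,\dots,N\}$. A *table* is a map $x:\Pi\times[N]\to\Sigma$, and a *selector* is a map $a:\Pi\to[N]$. Together they determine the pattern

$$(x\circ a)(\pi)=x(\pi,a(\pi)).$$

In our classes, tables will be solutions and selectors will index objectives.

A set $Z$ of patterns is *$C$-flexible* if it does not contain the zero pattern but, for every $J\subseteq\Pi$ with $|J|<C$, it contains a pattern that is zero on $J$. This forces $C\le n$. A *zero pair* is a pair $(a,x)$ with $x\circ a=0$. A *$Z$-free rectangle* is a product $A\times T$ of a set of selectors and a set of tables such that $x\circ a\notin Z$ for all $(a,x)\in A\times T$.

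Rectangle covers were brought into the study of formulations by Yannakakis [19]. Selectors are the index gadget of Raz and McKenzie [16]. The next lemma is of a known type. Its proof follows the sunflower approach of [15], with Janson's inequality used as in [17]. We include it because we need the exponent $C$ without loss of a constant factor.

**Lemma 5.1.** *Let $Z$ be $C$-flexible, let $\sigma\le N$, and set $\kappa=12n^2\sigma\ln(N+1)$. At least $(N/2\kappa)^C$ $Z$-free rectangles are needed to cover all zero pairs.*

**Proof.** We may assume $\kappa\le N$. Fix a $Z$-free rectangle $A\times T$. We shall show that it contains at most a fraction $2(\kappa/N)^C$ of the zero pairs.

Let $c$ be a partial selector with domain $J$. A nonempty family of extensions of $c$ is *spread* if every partial selector on a set $H\subseteq\Pi\setminus J$ is extended by at most a fraction $\kappa^{-|H|}$ of its members. Call $c$ *heavy* if $|J|<C$ and $A$ contains a spread family of extensions of $c$.

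*Case 1. Selectors that extend no heavy partial selector.* Let $A'\subseteq A$ be the set of these selectors, and suppose that it is nonempty. Let $A'_c$ denote the set of its members that extend $c$. Choose $c$ to maximize $\kappa^{|J|}|A'_c|$. Then $A'_c$ is spread, so $|J|\ge C$. Comparing with the empty partial selector gives

$$|A'|\le\kappa^{|J|}N^{n-|J|}\le(\kappa/N)^CN^n.$$

Each selector belongs to the same number of zero pairs. So this case accounts for at most a fraction $(\kappa/N)^C$ of them.

*Case 2. Selectors that extend a heavy $c$.* Fix a spread family $\mathcal A\subseteq A$ of extensions of $c$, and a pattern $y\in Z$ that is zero on $J$. Suppose that $(a,x)$ is a zero pair in the rectangle and that $a$ extends $c$. For every $a'\in\mathcal A$, the pattern $x\circ a'$ agrees with $y$ on $J$. It must therefore differ from $y$ outside $J$.

We bound the probability of this last event for a uniformly random table. Let $W$ count the $a'\in\mathcal A$ for which $x\circ a'$ agrees with $y$ outside $J$. Its mean is $\mu=|\mathcal A|\sigma^{-(n-|J|)}$. Let $\bar\Delta$ be the sum, over all ordered pairs of members of $\mathcal A$ that agree somewhere outside $J$, of the probability that both are counted. Equal members are included. Since $\mathcal A$ is spread,

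$$\frac{\bar\Delta}{\mu^2}\le\sum_{\emptyset\ne H\subseteq\Pi\setminus J}(\sigma/\kappa)^{|H|}\le(1+\sigma/\kappa)^n-1\le\frac{2n\sigma}{\kappa}.$$

The events $x(\pi,i)=y(\pi)$ are independent. Janson's inequality [14, Theorem 2.14] therefore gives

$$\Pr[W=0]\le\exp(-\mu^2/2\bar\Delta)\le\exp(-\kappa/4n\sigma)=(N+1)^{-3n}.$$

There are at most $(N+1)^n$ partial selectors, and the zero pairs form a fraction $\sigma^{-n}$ of all pairs. So this case accounts for a fraction of the zero pairs that is at most

$$\sigma^n(N+1)^{-2n}\le N^{-n}\le(\kappa/N)^C.$$

Adding the two cases proves the lemma. ∎

**Corollary 5.2.** *Under* (3.1) *and* (3.2), *let $n\le t^2$ and $\sigma\le t^5$, and let $Z$ be $C$-flexible. At least $M^{\alpha K}$ $Z$-free rectangles are needed to cover all zero pairs.*

**Proof.** We have $\ln(N+1)\le16BN^{1/(8B)}$ and $384Bt^9\le t^{12}\le N^{1/(8B)}$. Hence $2\kappa\le N^{1/(4B)}$, and $(N/2\kappa)^C\ge N^{(4B-1)K}=M^{\alpha K}$. ∎

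## 6. Networks on a torus

We now construct the class of Theorem 3.1. Take the product of two cycles of length $\sqrt t=(k+2)C$. Replace every edge by $B$ parallel edges and orient the edges arbitrarily. The resulting graph $\Gamma$ has $t$ vertices. It is $4B$-regular and $4B$-edge-connected.

For each $\varepsilon\in\{0,1\}^k$ we take one copy of the edge set of $\Gamma$, called *network $\varepsilon$*. The positions are the vertices $v$ of $\Gamma$ and the edges $(\varepsilon,e)$ of the networks.

A label is a triple $(\tau,\varphi^0,\varphi^1)$, where $\tau\in\{0,1\}^k$ and each $\varphi^\nu$ is a multiple of $1/t$ in $[-k-2,k+2]$. At an edge position the entry $\tau$ is ignored. The zero label has all entries zero. There are at most $t^2$ positions and at most $t^5$ labels.

Given a pattern, put $\tau=\sum_v\tau_v\in\mathbb Z^k$. With $|\varepsilon|=\sum_i\varepsilon_i$, define

$$D(\tau,\varepsilon)=\sum_{\varepsilon_i=0}\tau_i+\sum_{\varepsilon_i=1}(1-\tau_i)=|\varepsilon|+\sum_i\tau_i(1-2\varepsilon_i).$$

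For $\tau\in\{0,1\}^k$ this is the Hamming distance. For $\nu=0,1$, define the *excess* at $v$ in network $\varepsilon$ by

$$r^\nu_{\varepsilon,v}=\frac{|\varepsilon|+\nu+1}{t}+\varphi^\nu_v+\sum_i\tau_{v,i}(1-2\varepsilon_i)+\sum_{e\text{ out of }v}\varphi^\nu_{\varepsilon,e}-\sum_{e\text{ into }v}\varphi^\nu_{\varepsilon,e}.$$

It depends on $4B+1$ positions, which we call a *star*. Put $G^\nu=\nu+1+\sum_v\varphi^\nu_v$. The edge terms cancel when we sum over $v$, so

$$(6.1)\qquad\sum_vr^\nu_{\varepsilon,v}=G^\nu+D(\tau,\varepsilon).$$

Write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$, and set

$$F^\nu=G^\nu+\sum_{\varepsilon,v}(r^\nu_{\varepsilon,v})_-.$$

By (6.1), for every $\varepsilon$ we have

$$(6.2)\qquad F^\nu+D(\tau,\varepsilon)=\sum_v(r^\nu_{\varepsilon,v})_++\sum_{\varepsilon'\ne\varepsilon}\sum_v(r^\nu_{\varepsilon',v})_-\ge0.$$

These $2^k$ inequalities have the shape of the cropped cube of [6]. Since $\tau$ is integral, some $\varepsilon$ has $D(\tau,\varepsilon)\le0$. Hence $F^\nu\ge0$. At the zero pattern, $F^0=1$ and $F^1=2$.

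**Lemma 6.1.** *The set $Z$ of patterns with $F^0=F^1=0$ is $C$-flexible.*

**Proof.** Let $|J|<C=4BK$. Some network $\varepsilon^*$ has fewer than $4B$ edges in $J$. It therefore contains a spanning tree that avoids $J$.

Call a row or column of the torus *damaged* if one of its edges belongs to $J$ in some network. Fewer than $C$ rows and fewer than $C$ columns are damaged. The undamaged rows and columns form a connected subgraph that has more than $C$ vertices and misses fewer than $C^2$ vertices. In each network other than $\varepsilon^*$, take a spanning tree of this subgraph. Choose a vertex $v^*\notin J$ of the subgraph as the root of all $K$ trees.

Give $v^*$ the label $(\varepsilon^*,-1,-2)$. Give the label zero to all other vertices and to all edges outside the trees. Choose the values $\varphi^\nu$ on the tree edges so that the excess vanishes at every tree vertex other than the root. On an edge with $h$ vertices below it, the required value is $\pm h(|\varepsilon|+\nu+1)/t$, which is permitted. The resulting pattern is zero on $J$, and it has $G^\nu=0$ and $\tau=\varepsilon^*$.

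Vertices outside a tree have positive excess in that network. By (6.1), the excess at the root is zero in network $\varepsilon^*$. In any other network it is at least

$$1-C^2(k+2)/t\ge0.$$

So no excess is negative, and $F^0=F^1=0$. ∎

The solutions of our class are the pairs $(x,w)$, where $x$ is a table and $w\in\{1,\dots,2^N\}$. For each selector $a$ there is an objective

$$(6.3)\qquad f_a(x,w)=\Bigl(1-\frac1w\Bigr)F^0(x\circ a)+\frac1wF^1(x\circ a).$$

Its minimum is zero, by (6.2) and Lemma 6.1.

**Proof of Theorem 3.1(i).** Let $\omega^0=1-1/w$ and $\omega^1=1/w$ be continuous variables. We also use:

- integer variables $\xi_{\pi,i,\lambda}$, indicating that $x(\pi,i)=\lambda$;
- continuous variables $\zeta^\nu_{\pi,i,\lambda}$, standing for $\omega^\nu\xi_{\pi,i,\lambda}$;
- for each star $R$, each $c\in[N]^R$ and each $y\in\Sigma^R$, continuous variables $\eta^\nu_{R,c,y}$, standing for $\omega^\nu\prod_{\pi\in R}\xi_{\pi,c(\pi),y(\pi)}$.

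The constraints are

$$(6.4)\qquad\begin{gathered}\eta\ge0,\qquad\omega^0+\omega^1=1,\qquad\zeta^0+\zeta^1=\xi,\\[2pt]\sum_\lambda\zeta^\nu_{\pi,i,\lambda}=\omega^\nu,\qquad\sum_{y:\,y(\pi)=\lambda}\eta^\nu_{R,c,y}=\zeta^\nu_{\pi,c(\pi),\lambda}\quad(\pi\in R).\end{gathered}$$

To express $w\omega^1=1$, write $w=1+\sum_{h=0}^{N-1}2^h\beta_h$ with zero-one variables $\beta_h$. Add continuous variables $\gamma_h$ and the constraints

$$0\le\gamma_h\le\beta_h,\qquad\omega^1+\beta_h-1\le\gamma_h\le\omega^1,\qquad\omega^1+\sum_h2^h\gamma_h=1.$$

The feasible points now correspond exactly to the solutions. There are $Kt$ stars, so the number of inequalities is at most $t^{30B}N^{4B+1}\le M$. The length is polynomial in $M$.

Fix a selector $a$. For a function $g$ of the labels in a star $R$, put

$$[g]^\nu=\sum_{y\in\Sigma^R}g(y)\,\eta^\nu_{R,a|_R,y}.$$

If $g$ is constant or depends on one label only, then (6.4) expresses $[g]^\nu$ through $\omega^\nu$ or $\zeta^\nu$, independently of $R$. So $[G^\nu]^\nu$ is well defined on $Q_0$, and the cancellation in (6.1) remains valid there. Set

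$$\hat f_a=\sum_{\nu=0}^1\Bigl([G^\nu]^\nu+\sum_{\varepsilon,v}[(r^\nu_{\varepsilon,v})_-]^\nu\Bigr),\qquad\hat\tau=\sum_v\sum_\lambda\tau(\lambda)\,\xi_{v,a(v),\lambda},$$

where $\tau(\lambda)$ is the first entry of $\lambda$. The function $\hat f_a$ represents (6.3). Apply $[\,\cdot\,]^\nu$ to (6.2), add the cases $\nu=0$ and $\nu=1$, and use $\eta\ge0$. This gives

$$(6.5)\qquad\hat f_a+D(\hat\tau,\varepsilon)\ge0\quad\text{on }Q_0\qquad(\varepsilon\in\{0,1\}^k).$$

Each $\hat\tau_i$ is an integer combination of integer variables. If $g+\hat\tau_i\ge0$ and $g+1-\hat\tau_i\ge0$ hold on a polyhedron, then $g\ge0$ is a split cut for it. One round therefore removes the last summand of $D$ from all the inequalities (6.5), the next round removes the preceding summand, and so on. This follows the binary tree of [5, Section 4]. After $k$ rounds we have $\hat f_a\ge0$. ∎

**Proof of Theorem 3.1(ii).** Let the formulation have size $m$ and length $L\le2^{\sqrt N}$. Lemma 4.1 gives an integer $\Delta_a$ for each selector $a$. Since $q^j<K$, we have $j\le k-1$. The number of primes that divide some $\Delta_a$ is therefore at most

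$$N^{t^2}\cdot3K^2\cdot2^{(2k+1)\sqrt N}.$$

As $k\le t\le N^{1/100}$, this is less than $2^N/N$. There are at least $2^N/N$ primes below $2^N$. Fix one of them, $p$, that divides no $\Delta_a$.

For a nonempty set $I$ of at most $q^j$ indices, put

$$T_I=\{x:\ s_l(u(x,p))>0\text{ for all }l\in I\},$$

$$A_I=\{a:\ x\circ a\notin Z\text{ for all }x\in T_I\}.$$

This defines at most $m^{q^j}$ $Z$-free rectangles.

Let $(a,x)$ be a zero pair. Then $f_a(x,p)=1+1/p\notin\mathbb Z_{(p)}$, so Lemma 4.1 applies to $z=u(x,p)$ and supplies a set $I$. By part (i) of that lemma, $x\in T_I$. If $x'\circ a\in Z$, then $f_a(x',p)=0$, and part (ii) gives $x'\notin T_I$. Hence $a\in A_I$.

The rectangles thus cover all zero pairs. Lemma 6.1 and Corollary 5.2 give $m^{q^j}\ge M^{\alpha K}$. ∎

## 7. The pure integer case

When the divisors are bounded, neither the ratio in (6.3) nor a restriction on length is needed.

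**Theorem 7.1.** *Under* (3.1) *and* (3.2), *there is an explicit class with integer objective values and the following properties.*

(i) *It has a pure zero-one formulation of size at most $M$ that is solved by $k$ rounds of $2$-division cuts, and also by one round of $K$-division cuts.*

(ii) *Every pure formulation that is solved by $j$ rounds of $q$-division cuts has size at least $M^{\alpha K/q^j}-1$.*

The next lemma takes the place of Lemma 4.1.

**Lemma 7.2.** *In a pure formulation, let $g\ge0$ be an inequality present after $j$ rounds of $q$-division cuts. Let $z$ be feasible, and let $\theta$ be an integer with $0\le\theta\le g(z)$. There are integers $c_l$ with $0\le c_l\le s_l(z)$ and $\sum_lc_l\le q^j\theta$ such that $g(u)\ge\theta$ at every integer point $u$ with $s_l(u)\ge c_l$ for all $l$.*

**Proof.** If $g=s_l$, take $c_l=\theta$ and all other entries zero. We continue by induction on $j$, and need only consider a cut of the last round. Write

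$$dg+r=\sum_hn_hg_h,$$

where the $n_h$ are positive integers and the $g_h\ge0$ are earlier inequalities. The right side is at least $d\theta$ at $z$. Start with all $\theta_h=0$, and increase them one unit at a time, keeping $\theta_h\le g_h(z)$, until $\sum n_h\theta_h\ge d\theta$. Then $\sum\theta_h\le q\theta$.

Apply the induction hypothesis to each pair $(g_h,\theta_h)$, and let $c$ be the coordinatewise maximum of the resulting vectors. Its entries sum to at most $q^j\theta$. At an integer point with $s_l(u)\ge c_l$ for all $l$, we get $dg(u)+r\ge d\theta$. Since $r<d$ and $g(u)$ is an integer, $g(u)\ge\theta$. ∎

**Proof of Theorem 7.1.** We use flow conservation modulo $K$; parity constraints of this kind were applied to extended formulations in [13]. Take $2K-1$ networks on $\Gamma$, with vertices and network edges as positions. A label is a triple $(\varphi,i,i')$, where $0\le\varphi<K$ is an integer and $i,i'$ are networks. The zero label is $(0,1,1)$. Again there are at most $t^2$ positions and at most $t^5$ labels.

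Fix a vertex $v_0$. The excess $\rho_{h,v}$ at $v$ in network $h$ is the sum of:

- the values $\varphi$ on the edges of network $h$ leaving $v$, minus those on the edges entering $v$;
- one unit if $v=v_0$;
- $-1$ if $h=i$ and $+1$ if $h=i'$, where $i,i'$ come from the label of $v$.

All the excesses together sum to $2K-1$. Put $F=1-\sum_{h,v}\lfloor\rho_{h,v}/K\rfloor$. Then

$$(7.1)\qquad KF+K-1=\sum_{h,v}(\rho_{h,v}\bmod K)\ge0.$$

Thus $F$ is a nonnegative integer, and $F=1$ at the zero pattern.

We claim that $Z=\{y:F(y)=0\}$ is $C$-flexible. If $|J|<C$, then at most $K-1$ networks have $4B$ or more edges in $J$. Choose $K$ networks that stay connected when $J$ is deleted, and let $h^*$ be one of them. For each other chosen network $h$, give a separate vertex outside $J$ the label $(0,h,h^*)$. The total excess of each chosen network is now divisible by $K$. Suitable values $\varphi$ on spanning trees avoiding $J$ make every excess in these networks divisible by $K$. Leave all other labels zero. The remaining $K-1$ networks contribute one each to the right side of (7.1), so $F=0$. This proves the claim.

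The solutions of the class are the tables, and the objectives are $f_a(x)=F(x\circ a)$.

For (i), use integer variables $\xi$ and $\eta$, indexed as in Section 6 but without $\nu$, subject to

$$\eta\ge0,\qquad\sum_\lambda\xi_{\pi,i,\lambda}=1,\qquad\sum_{y:\,y(\pi)=\lambda}\eta_{R,c,y}=\xi_{\pi,c(\pi),\lambda}.$$

As before, the size is at most $M$. Let $\hat f_a$ be obtained from $F$ by expressing each $\lfloor\rho_{h,v}/K\rfloor$ through the variables $\eta$ of its star. It has integer coefficients. By (7.1), the inequality $K\hat f_a+K-1\ge0$ is a nonnegative integer combination of the constraints, with equations counted in both directions. One division by $K$ gives $\hat f_a\ge0$. So do $k$ divisions by two, because

$$2^h\hat f_a+2^h-1=2\bigl(2^{h-1}\hat f_a+2^{h-1}-1\bigr)+1.$$

For (ii), consider any pure formulation of size $m$ that is solved in $j$ rounds, and let $(a,x)$ be a zero pair. By Farkas' lemma, $\hat f_a$ is a nonnegative combination of defining inequalities of $Q_j$ that are tight at all optimal solutions. Since $f_a(x)=1$, one of them, $g\ge0$, has $g(u(x))\ge1$.

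Apply Lemma 7.2 with $z=u(x)$ and $\theta=1$. The set

$$T_c=\{x':\ s_l(u(x'))\ge c_l\text{ for all }l\}$$

contains $x$, and it contains no $x'$ with $x'\circ a\in Z$. There are at most $(m+1)^{q^j}$ possible vectors $c$. As in Section 6, they define $Z$-free rectangles that cover all zero pairs. Corollary 5.2 gives $(m+1)^{q^j}\ge M^{\alpha K}$. ∎

## 8. What the hierarchy measures

Theorems 3.1 and 7.1 show that each additional round can be worth more than any reformulation of comparable size. They also compare different kinds of cuts.

The inequality $\hat f_a\ge0$ of Section 6 follows from (6.5) in one round if we use the $2^k$-term disjunction formed by $k$ simultaneous splits. So one round of these cuts is not replaced by $k-1$ rounds of split cuts on any formulation of size below $M^{2\alpha}$ and length at most $2^{\sqrt N}$. For separations of such cuts on a given formulation, see [8]. Similarly, when $k$ grows, Theorem 7.1 gives classes of Chvátal rank one for which no pure formulation of polynomial size is solved by a bounded number of rounds of $\{0,\frac12\}$-cuts.

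The problems we have used are computationally trivial: the optimum is always zero, and the proofs exhibit an optimal solution. The hierarchy therefore measures the difficulty of proving optimality by cuts. In the opposite direction, Del Pia [9] has shown that zero-one programming over polytopes of Chvátal rank one is as hard as certain lattice problems.

Two questions remain. The first is whether the gap between two fixed positive levels can be superpolynomial, as the gap between levels zero and one is. Rectangle covers cannot show this, since a formulation of size $M$ that is solved in $k$ rounds itself supplies a cover by about $M^{2^k}$ rectangles. The second is whether Theorem 7.1 has an analogue for unrestricted divisors. Lemma 7.2 gives no bound in that case, because a single cut can draw small contributions from very many inequalities.

## References

[1] M. Bodur, S. Dash and O. Günlük, Cutting planes from extended LP formulations, Math. Program. 161 (2017) 159–192.

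[2] G. Braun, S. Pokutta and D. Zink, Inapproximability of combinatorial problems via small LPs and SDPs, in: Proc. 47th ACM Symposium on Theory of Computing (2015) 107–116.

[3] A. Caprara and M. Fischetti, $\{0,\frac12\}$-Chvátal–Gomory cuts, Math. Program. 74 (1996) 221–235.

[4] A. Cevallos, S. Weltge and R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, arXiv:1712.02176.

[5] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

[6] V. Chvátal, W. Cook and M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989) 455–499.

[7] W. Cook, R. Kannan and A. Schrijver, Chvátal closures for mixed integer programming problems, Math. Program. 47 (1990) 155–174.

[8] S. Dash and O. Günlük, On $t$-branch split cuts for mixed-integer programs, Math. Program. 141 (2013) 591–599.

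[9] A. Del Pia, 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems, arXiv:2610.10911.

[10] S.S. Dey, A note on the split rank of intersection cuts, Math. Program. 130 (2011) 107–124.

[11] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. Nat. Bur. Standards Sect. B 69 (1965) 125–130.

[12] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015), Article 17.

[13] M. Göös, R. Jain and T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. 47 (2018) 241–269.

[14] S. Janson, T. Łuczak and A. Ruciński, Random Graphs (Wiley, New York, 2000).

[15] S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang, Lifting with sunflowers, in: Proc. 13th Innovations in Theoretical Computer Science Conference (2022).

[16] R. Raz and P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica 19 (1999) 403–435.

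[17] B. Rossman, The monotone complexity of $k$-clique on random graphs, SIAM J. Comput. 43 (2014) 256–279.

[18] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.

[19] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
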